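\documentclass[draftcls,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{property}{Property}

\newcommand{\cp}{\mathsf{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{Molecular Communication Without Synchronization:
A Clock Is Worth One Type of Molecule}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study molecular communication through a fluid with positive drift
when the receiver's clock is inaccurate or missing. The transmitter
releases $\rho$ molecules per unit time, of $K$ types. Travel times are
independent and inverse Gaussian, and molecules of one type are
indistinguishable. We find the capacity per unit time to within
$o((\log\rho)^3)$ as $\rho\to\infty$, uniformly in the accuracy of the
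clock. With a perfect clock, a type with shape parameter $\lambda$
contributes $(\log\rho)^3/(24\pi\lambda)$ nats per unit time. A relative
uncertainty $\eps\le1$ in the clock rate changes only the term of the
most slowly diffusing type, where $\rho$ becomes
$\min\{\rho,\eps^{-2}\}$. This holds for worst-case rate errors and for
Ornstein--Uhlenbeck rate errors. A receiver that sees only the order of
arrivals loses that term and keeps the others. For a single type and
worst-case errors, any $\eps>0$ makes the capacity bounded in $\rho$,
with a ceiling asymptotic to $(\log(1/\eps))^3/(3\pi\lambda)$ as
$\eps\to0$. Finally, if all types diffuse equally, the leading term for
the order-only receiver is unchanged when the transmitter also has no
clock and releases its molecules at Poisson times.
\end{abstract}

\section{Introduction}

A radio receiver measures time with a crystal oscillator. A cell or a
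nanomachine has no comparable device: any timer it carries is a chemical
process whose speed varies with its surroundings. Yet the capacity of a
molecular link is usually computed for a receiver that knows the exact
time at which each molecule arrives.

In this paper we ask how much of that capacity depends on the clock.
Srinivas, Adve and Eckford~\cite{sae} raised the question when they
introduced the additive inverse Gaussian (IG) noise channel. Their
analysis covers one synchronized channel use, and they list
synchronization, out-of-order arrivals and capacity per unit time as
open problems. These problems are linked. An unknown initial offset can
be learned once, at negligible cost in a long transmission. A clock whose
\emph{rate} wanders must be tracked for as long as the transmission lasts,
from molecules that keep overtaking one another.

Earlier work falls into two groups. The first assumes perfect timing. It
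includes refined bounds for the memoryless IG channel~\cite{lmg}, scaling
laws in discrete time~\cite{ec}, bounds for streams of identical
molecules~\cite{rm}, and achievable rates that grow polylogarithmically
in the number of molecules when these have a finite
lifetime~\cite{fmeg}. A survey is given in~\cite{gmn}.

The second group relaxes the assumption. Egan \emph{et al.}~\cite{egan}
bound the capacity of a timing channel with a random synchronization
error, and Farsad \emph{et al.}~\cite{fasync} analyze modulation of the
interval between two molecules. Atakan \emph{et al.}~\cite{aga} encode
information in the order of molecules of different types. Jamali
\emph{et al.}~\cite{jas} reserve one type for symbol synchronization,
and~\cite{fast} assigns this role to a faster-diffusing type. Outside
molecular communication, unknown clock behavior is studied
in~\cite{ychw,soa}. We know of no earlier matching upper and lower bounds
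for a stream of diffusing molecules and an imperfect clock, nor of a
converse showing that a dedicated synchronization type is ever optimal.

We work with a fixed positive drift, independent molecules and a fixed
number of types. Our contributions are as follows.
\begin{itemize}
\item We find the high-rate capacity, to within $o((\log\rho)^3)$, for
every accuracy of the receiver's clock (Theorem~\ref{thm:main}). To this
order, losing the clock is equivalent to losing the most slowly
diffusing type. It is therefore optimal to reserve one type for timing,
and that type should be the slowest.
\item With one type and worst-case rate errors of any positive size, we
show that the capacity stays bounded however large the release rate is,
and we find the asymptotic value of the ceiling for small errors
(Theorem~\ref{thm:ceiling}). A second type removes the ceiling.
\item For equally diffusing types and Poisson release times, we find the
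high-rate capacity when neither terminal has a clock
(Theorem~\ref{thm:none}).
\end{itemize}
The synchronized case is included as a benchmark; the main work lies in
the converses for imperfect clocks. Counting $K$ signals and one unknown
time change does not prove them, because diffusion smooths the arrival
rates, and a receiver might recover time from that smoothness. We show
that a small time change can erase the fine detail of the slowest type
while leaving every type essentially as smooth as before. The ceiling
resembles a result of Koch and Lapidoth~\cite{kl} for noncoherent
multipath fading, where an exponentially decaying memory also keeps
capacity bounded.

Section~\ref{sec:model} defines the channel and the clocks.
Section~\ref{sec:cap} states the theorems and proves the upper bounds.
Section~\ref{sec:rx} constructs signals and receivers that attain them,
and Section~\ref{sec:disc} discusses what remains open.

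\textbf{Notation:} Logarithms are natural, $x^+=\max\{x,0\}$, and
$D(\cdot\|\cdot)$ is relative entropy. We write
$\hat G(\omega)=\int G(t)e^{-i\omega t}dt$. The positive constants $c,C$
depend only on the channel and may change from line to line. A constant
$C'$ may also depend on auxiliary parameters, but never on $\rho$, $\eps$
or the code.

\section{System and Channel Model}\label{sec:model}

An absorbing receiver lies at distance $d$ downstream of the transmitter,
in a fluid with drift velocity $v>0$. A molecule of type
$k\in\{1,\dots,K\}$ follows a Wiener process with drift $v$ and variance
parameter $\sigma_k^2$. As in~\cite{sae}, a molecule released at time $x$
arrives at time $Y=x+N$, where $N$ has the IG density
\begin{equation}\label{eq:ig}
f_k(t)=\sqrt{\frac{\lambda_k}{2\pi t^3}}
\exp\left(-\frac{\lambda_k(t-\mu)^2}{2\mu^2t}\right),\quad t>0,
\qquad \mu=\frac dv,\quad \lambda_k=\frac{d^2}{\sigma_k^2}.
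\end{equation}
We put $f_k(t)=0$ for $t\le0$. Travel times are independent. We order the
types so that $\lambda_1\le\dots\le\lambda_K$; thus type $K$ diffuses
most slowly.

A code of duration $T$ maps each message to at most $\rho T$ molecules,
with arbitrary types and arbitrary release times in $[0,T]$. Simultaneous
releases are allowed, so the model covers timing, amplitude and type
modulation. The receiver waits for all molecules. For each arrival it
records the type and the reading $\varphi(Y)$ of its clock. It does not
know $\varphi$, or which release caused which arrival.

\begin{defn}[Clocks]
We consider three receivers.
\begin{enumerate}
\item \emph{Worst-case clock}, $0\le\eps<\infty$: $\varphi$ is any locally
absolutely continuous function with $\varphi(0)=0$ and
$e^{-\eps}\le\varphi'\le e^{\eps}$ almost everywhere.
\item \emph{No clock}, $\eps=\infty$: the receiver sees only the sequence
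of types, in order of arrival.
\item \emph{Random clock}, $0\le\eps\le1$: $\varphi=\Psi^{-1}$, where
$\Psi(\theta)=\int_0^\theta e^{\eps U(s)}ds$ and $U$ is a stationary
Ornstein--Uhlenbeck process with covariance $e^{-|s|}$, independent of
the message and the travel times.
\end{enumerate}
\end{defn}

The rate of a code is the logarithm of the number of messages divided by
$T$. For the first two receivers, $\cp(\rho,\eps)$ is the supremum of the
rates at which the error probability, maximized over messages and
admissible clocks, can tend to zero as $T\to\infty$. It is nondecreasing
in $\rho$ and nonincreasing in $\eps$. For the third receiver we average
the error probability over messages and over $U$, and write
$\cp_{\rm r}(\rho,\eps)$.

\section{Capacity Bounds}\label{sec:cap}

\subsection{Main Results}

We use three properties of an IG density $f$ with parameters
$(\mu,\lambda)$. They are verified in Appendix~\ref{app:ig}.

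\begin{property}[Spectrum and tail]\label{p:spec}
We have
$e^{-\sqrt{\lambda|\omega|}}\le|\hat f(\omega)|
\le Ce^{-\sqrt{\lambda|\omega|}}$ and $\Pr(N>t)\le Ce^{-ct}$. The hazard
rate $f(t)/\Pr(N>t)$ is bounded.
\end{property}

\begin{property}[Convexity]\label{p:conv}
If $\kappa\ge\lambda/(2\mu^2)+11/\lambda$, then $e^{\kappa t}f(t)$ is
nondecreasing and convex on $\mathbb R$.
\end{property}

\begin{property}[Complex arguments]\label{p:cx}
The density extends holomorphically to $\re z>0$, and
$|f(z)|\le Cf(\re z)$ for $\re z\ge1/2$. For $0<r\le1$,
\begin{align}
|f(s+\zeta)|&\le Cf(s+r)
 &&\text{if } s\ge2r,\ \zeta\in\mathbb C,\ |\zeta|\le r,\label{eq:old}\\
f(s+\zeta)&\le Ce^{-\lambda/(18r)}f(s+5r)
 &&\text{if } s<2r,\ \zeta\in\mathbb R,\ |\zeta|\le r/2.\label{eq:young}
\end{align}
\end{property}

Throughout the paper,
\[
L=\log\rho,\qquad \ell=\min\{L,\ 2(\log(1/\eps))^+\}.
\]
In particular, $\ell=L$ for a perfect clock and $\ell=0$ for no clock.

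\begin{theorem}\label{thm:main}
Fix $K\ge1$, $\mu$ and $\lambda_1\le\dots\le\lambda_K$. As
$\rho\to\infty$, uniformly in $\eps\in[0,\infty]$,
\begin{equation}\label{eq:main}
\cp(\rho,\eps)=\sum_{k=1}^{K-1}\frac{L^3}{24\pi\lambda_k}
+\frac{\ell^3}{24\pi\lambda_K}+o(L^3).
\end{equation}
The same formula holds for $\cp_{\rm r}(\rho,\eps)$, uniformly in
$\eps\in[0,1]$.
\end{theorem}

For example, if $\eps=\rho^{-\alpha}$, the slowest type retains the
fraction $\min\{1,8\alpha^3\}$ of its synchronized contribution. For
$K=1$ and fixed $\eps>0$, formula~\eqref{eq:main} gives only $o(L^3)$.
The next theorem is much stronger.

\begin{theorem}\label{thm:ceiling}
Let $K=1$ and $\lambda=\lambda_1$. For the worst-case clock,
$\sup_\rho\cp(\rho,\eps)<\infty$ for every $\eps>0$. As $\eps\to0$,
\begin{equation}\label{eq:ceiling}
\sup_\rho\cp(\rho,\eps)=(1+o(1))\frac{(\log(1/\eps))^3}{3\pi\lambda},
\end{equation}
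and the release rate $\rho=\eps^{-2}$ attains this asymptotic value.
\end{theorem}

\begin{theorem}\label{thm:none}
Let $\lambda_1=\dots=\lambda_K=\lambda$. Suppose the release times form a
Poisson process of rate $\rho$, which neither terminal controls or
observes. The transmitter chooses only the sequence of types, and the
receiver has no clock. The capacity per unit time, that is, $\rho$ times
the capacity per molecule, is $(K-1)L^3/(24\pi\lambda)+o(L^3)$ as
$\rho\to\infty$.
\end{theorem}

The rest of this section proves the upper bounds. The lower bounds are
proved in Section~\ref{sec:rx}.

\subsection{From Clocks to Counting}

Take a code of duration $T_0$ and set $T=\lceil T_0+\sqrt{T_0}\rceil$. By
Property~\ref{p:spec}, all molecules arrive before $T-1$ with probability
tending to one, uniformly in the message. We may therefore delete any
later arrivals and measure rates with respect to $T$. We always take $T$
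large in terms of $\rho$.

For a given message, let $x_{k,i}$ be the release times of type $k$, and
put
\[
\Lambda_k(t)=\sum_if_k(t-x_{k,i}),\qquad g_k=1+\Lambda_k,\qquad
F_k(t)=\int_0^tg_k(s)\,ds .
\]
Thus $\Lambda_k$ is the mean arrival rate. Choose one $\kappa$ that
satisfies Property~\ref{p:conv} for all types. Then $e^{\kappa t}g_k(t)$
is increasing and convex, and $V_k(t)=\kappa t+\log g_k(t)$ is
increasing. Since $1\le g_k\le1+C\rho T$,
\begin{equation}\label{eq:budget}
V_k(T+6)-V_k(-6)\le2\kappa T .
\end{equation}
The right side does not depend on $\rho$: the arrival rate can fall only
at a bounded exponential speed, so it cannot rise steeply very often.

A \emph{warp} is a continuous, piecewise $C^1$ function $\psi$ with
$\psi(0)=0$, $1/2\le\psi'\le2$ and $|\psi(\theta)-\theta|\le1$. We will
assign a warp and a label to each message $m$. Let $P_m$ be the law of
the typed points $\psi^{-1}(Y)$ that lie in $[0,T]$, and let
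$\tilde g_k=(g_k\circ\psi)\psi'$.

\begin{lemma}\label{lem:count}
Suppose that whenever two messages have the same label, their functions
$\tilde g_k$ and $\tilde g_k^\circ$ satisfy
\begin{equation}\label{eq:close}
|\tilde g_k-\tilde g_k^\circ|\le\sqrt{\tilde g_k^\circ}
\quad\text{a.e. on }[0,T],\quad k=1,\dots,K.
\end{equation}
Then each label has a law $Q$ such that $D(P_m\|Q)\le CT$ for all
messages $m$ with that label.
\end{lemma}

\begin{IEEEproof}
Consider one type, with hazard rate $q\le C$, before warping. Given which
molecules have already arrived, the arrival intensity is
$J(t)=\sum_iq(t-x_i)\mathbf 1\{Y_i\ge t\}$. By independence,
\[
E[J(t)]=\Lambda(t),\qquad
\operatorname{Var}J(t)\le\sum_iq(t-x_i)f(t-x_i)\le C\Lambda(t).
\]
The intensity $\bar J(t)$ given only the past arrival times is a
conditional expectation of $J(t)$. It has the same mean and no larger
variance. By the likelihood ratio formula for point
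processes~\cite[Ch.~VI]{bre}, the relative entropy with respect to a
Poisson process of intensity $\Gamma$ is
\begin{align*}
E\int\Big(\bar J\log\frac{\bar J}{\Gamma}-\bar J+\Gamma\Big)
&=\int E\Big[\bar J\log\frac{\bar J}{\Lambda}\Big]
 +\int\Big(\Lambda\log\frac\Lambda\Gamma-\Lambda+\Gamma\Big)\\
&\le CT+\int\frac{(\Lambda-\Gamma)^2}{\Gamma}.
\end{align*}
Here the integrals are over $[0,\psi(T)]$, and we used $\log x\le x-1$
twice. Both the relative entropy and the last integral are invariant
under a change of time. After warping, $\Lambda_k$ becomes
$\tilde g_k-\psi'$. Let $Q$ be the law of independent Poisson processes
whose intensities $\tilde g_k^\circ\ge1/2$ are those of one fixed message
with the given label. By~\eqref{eq:close} the last integrand is bounded.
Summing over the types proves the lemma.
\end{IEEEproof}

We write labels in a prefix-free code and measure their length in nats.
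If every label has length at most $bT$, there are at most $e^{bT}$
labels. Comparing $P_m$ with the uniform mixture of the laws $Q$, as
in~\cite{yb}, bounds the mutual information by $(b+C)T$. If each
$\psi^{-1}$ is an admissible clock, the code must work when that clock
accompanies its message. Fano's inequality then gives
\begin{equation}\label{eq:fano}
\cp(\rho,\eps)\le b+C .
\end{equation}

\subsection{Smoothness of the Arrival Rates}

The constant in~\eqref{eq:main} comes from the spectral decay
$e^{-\sqrt{\lambda|\omega|}}$. To follow this decay through a nonlinear
change of time, we express it by holomorphic approximation. This way of
describing smoothness classes is classical; compare~\cite{dyn}.

\begin{defn}
Let $A\ge1$. A real $C^1$ function $G$ on $(-1/A,1+1/A)$ is
\emph{$(\lambda,A)$-regular} if, for every $0<y\le1/A$, there is a
holomorphic function $G_y$ on
\[
\mathcal R(A,y)=\{z:\ -1/A<\re z<1+1/A,\ |\im z|<y\}
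\]
such that $|G_y|+|G_y'|+|G_y''|\le A$ on $\mathcal R(A,y)$, and
$|G-G_y|+|G'-G_y'|\le Ae^{-\lambda/y}$ at its real points.
\end{defn}

The condition weakens as $A$ grows or $\lambda$ decreases. Sums, products
and primitives vanishing at $0$ are again regular, with the same
$\lambda$ and a constant that depends only on $A$. The next three lemmas
are proved in Appendix~\ref{app:reg}.

\begin{lemma}\label{lem:fourier}
If $G$ is real and $|\hat G(\omega)|\le\beta e^{-\sqrt{\lambda|\omega|}}$,
then for each $0<\lambda'<\lambda$ it is $(\lambda',A)$-regular, with $A$
depending only on $\beta,\lambda,\lambda'$.
\end{lemma}

\begin{lemma}[Covering]\label{lem:cover}
Fix $\lambda$, $A$, $\delta>0$ and a closed interval $I\subset[0,1]$. The
$(\lambda,A)$-regular functions are bounded in $C^3[0,1]$. For every
$u\ge0$, they can be partitioned into at most
\[
\exp\left(\frac{(|I|+\delta)u^3}{3\pi\lambda}+C'\right)
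\]
classes of diameter at most $e^{-u}$ in $C^2(I)$, where $C'$ does not
depend on $u$.
\end{lemma}

To \emph{describe a function on $I$ to depth $u$} means to name its class
in this partition. The default interval is $[0,1]$.

\begin{lemma}[Change of time]\label{lem:comp}
Given $A$ and $0<\lambda'<\lambda$, there are $\eta_0>0$ and $A'$ with the
following property. If $F,G,h$ are $(\lambda,A)$-regular, $F'\ge1/A$ and
$\|F-G\|_{C^1[0,1]}\le\eta_0$, then $h\circ F^{-1}\circ G$ is
$(\lambda',A')$-regular.
\end{lemma}

We also need \emph{cutoffs}. For any closed interval inside a bounded
open interval, there is a function $\chi$ with values in $[0,1]$, equal
to one on the former and compactly supported in the latter, such that
\begin{equation}\label{eq:cut}
|\chi^{(n)}|\le\beta^{n+1}(n!)^{3/2},\qquad n\ge0,
\end{equation}
for some $\beta$; see~\cite[Secs.~1.3--1.4]{hor}. Its Fourier transform
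decays exponentially in $|\omega|^{2/3}$. By Lemma~\ref{lem:fourier},
$\chi$ is therefore regular for every $\lambda$.

Fix $0<\delta<1/4$ and $R\ge1$. Divide $[0,T]$ into \emph{cells}
$[j,j+1]$. Let $B_{k,j}$ be the least power of two that is at least
$g_k(j+3)$, and define
\[
\Phi_{k,j}(s)=\frac{F_k(j+s)-F_k(j)}{B_{k,j}} .
\]
Since $\sum_jf_k(j-x)\le C$ for all $x$, we have, for $\rho\ge1$,
\begin{equation}\label{eq:levels}
\sum_jB_{k,j}\le C\rho T .
\end{equation}
Call a cell \emph{calm} if $V_k(j+3)-V_k(j-1)\le R$ for every $k$.

\begin{lemma}\label{lem:cells}
Every $\Phi_{k,j}$ is $((1-\delta)\lambda_k,A)$-regular, where $A$ depends
only on $\delta$ and the channel. At most $CT/R$ cells are not calm. For
a calm cell, $\Phi_{k,j}'\ge e^{-R}/2$ on $[-1,2]$.
\end{lemma}

\begin{IEEEproof}
Split $g_k(j+s)$, for $-1/2<s<3/2$, according to release time. Molecules
released after $j+2$ contribute nothing. At most $CB_{k,j}$ are released
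in $[j-1,j+2]$, because $f_k\ge c$ on $[1,4]$. Their contribution,
divided by $B_{k,j}$, is regular by Property~\ref{p:spec} and
Lemma~\ref{lem:fourier}. By Property~\ref{p:cx}, the constant $1$ and the
earlier molecules contribute a function that is holomorphic for
$-1/2<\re s<3/2$ and bounded by $Cg_k(j+\re s)\le CB_{k,j}$. Cauchy's
estimates show that this part, divided by $B_{k,j}$, is regular too. Now
take the primitive. The second claim follows from~\eqref{eq:budget}, and
the third from the monotonicity of $V_k$.
\end{IEEEproof}

\subsection{Upper Bounds in Theorems \ref{thm:main} and \ref{thm:none}}

Let $\rho$ be large in terms of $\delta$ and $R$. Suppose first that
$\ell<L$, so that $e^{-\ell/2}=\min\{\eps,1\}$.

\subsubsection{The warp}
Outside the calm cells, $\psi$ is the identity. In a calm cell, write
$\Phi_k=\Phi_{k,j}$ and $B_k=B_{k,j}$. Describe $\Phi_K$ to depth
$u_0=\ell/2+\log L$, and let $\Phi^\circ$ be a fixed representative of its
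class. Let $\chi$ be a cutoff supported in $(0,1)$ and equal to one on
$[\delta,1-\delta]$. Set
\[
G=\Phi_K+\chi(\Phi^\circ-\Phi_K),\qquad
\psi_j=\Phi_K^{-1}\circ G,\qquad \psi(j+s)=j+\psi_j(s).
\]
We have $\|G-\Phi_K\|_{C^2[0,1]}\le C'e^{-u_0}$. Hence $G$ is increasing,
and $\psi_j$ maps $[0,1]$ onto itself and is the identity near both ends.
Differentiate $\Phi_K\circ\psi_j=G$ twice. As $\Phi_K$ is bounded in
$C^3$ and $\Phi_K'\ge e^{-R}/2$, we find that $\psi$ is $C^2$ and
\begin{equation}\label{eq:small}
\|\psi-\mathrm{id}\|_{C^2}\le C'e^{-u_0}=\frac{C'}{L}\min\{\eps,1\}.
\end{equation}
So $\psi$ is a warp and $\psi^{-1}$ is an admissible clock. (For
$\eps=\infty$, note that warping does not change the order of arrivals.)

In this cell, $\tilde g_k(j+s)=B_k(\Phi_k\circ\psi_j)'(s)$, which is at
least $e^{-R}B_k/4$. In particular,
\begin{equation}\label{eq:erase}
\tilde g_K(j+s)=B_K(\Phi^\circ)'(s),\qquad \delta\le s\le1-\delta .
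\end{equation}
On this interval the warp has erased all detail of type $K$ beyond depth
$u_0$.

The functions $\Phi_K$ and $G$ are regular with parameter
$(1-\delta)\lambda_K$. Because $\lambda_k\le\lambda_K$, they are also
regular with parameter $(1-\delta)\lambda_k$; this is where we use that
type $K$ is the slowest. By Lemma~\ref{lem:comp}, each
$\Phi_k\circ\psi_j$ is $((1-2\delta)\lambda_k,A')$-regular, with $A'$
depending only on $\delta$, $R$ and the channel.

\subsubsection{The label}
For each cell, record whether it is calm and the numbers $B_k$.
By~\eqref{eq:levels} this takes $O(LT)$ nats in all. In a cell that is
not calm, describe every $\Phi_k$ to depth $\log B_k$. This determines
$\tilde g_k=g_k\ge1$ to within $1$. In a calm cell, put
$u_k=\frac12\log B_k+R+1$ and describe
\begin{itemize}
\item $\Phi_K$ to depth $u_0$, as above;
\item $\Phi_k\circ\psi_j$ to depth $u_k$, for each $k<K$;
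\item $\Phi_K\circ\psi_j$ to depth $u_K$, on $[0,\delta]$ and
$[1-\delta,1]$ only.
\end{itemize}
Since $B_ke^{-u_k}\le(e^{-R}B_k/4)^{1/2}$, these descriptions
and~\eqref{eq:erase} give~\eqref{eq:close}.

The function $(\log(x+e^2))^3$ is concave for $x\ge0$. By Jensen's
inequality and~\eqref{eq:levels}, the sum of $(\log B_{k,j})^3$ over all
cells is at most $T(L+C)^3$, and the sum over the cells that are not calm
is at most $(CT/R)(L+C')^3$. Lemma~\ref{lem:cover} now bounds the length
of the label by $bT$, where
\[
b=\sum_{k<K}\frac{(L/2)^3}{3\pi\lambda_k}
+\frac{(\ell/2)^3}{3\pi\lambda_K}
+C\Big(\delta+\frac1R\Big)L^3+C'L^2\log L .
\]
If $\ell=L$, take $\psi=\mathrm{id}$ everywhere, and in calm cells
describe all $K$ functions $\Phi_k$ to depth $u_k$. The same $b$ results.
Apply~\eqref{eq:fano}, let $\rho\to\infty$, and then let $\delta\to0$ and
$R\to\infty$. This proves the upper bound on $\cp(\rho,\eps)$, uniformly
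in $\eps$.

\subsubsection{The random clock}
Now the clock cannot depend on the message. We show that its own
fluctuations hide the warp, using the quasi-invariance of Wiener-type
measures on diffeomorphisms (compare~\cite{mm}). Let $h=\psi^{-1}$. The
clock readings are
\[
\Psi^{-1}(Y)=(h\circ\Psi)^{-1}(h(Y)).
\]
The output is thus a fixed function of two independent objects: the path
$h\circ\Psi$ and a point process with law $P_m$. As reference law, take
the same function of $\Psi$ and an independent point process with law
$Q$. By data processing and Lemma~\ref{lem:count}, the bound $b+C$ holds
for $\cp_{\rm r}$ once we show that $D(h\circ\Psi\,\|\,\Psi)\le CT$.

This is trivial when $\ell=L$. Otherwise,
$h\circ\Psi=\int_0^\cdot e^{\eps\tilde U}$, where
$\tilde U=U+\eps^{-1}\log h'(\Psi)$. Write $dU=-U\,d\theta+\sqrt2\,dW$,
with $W$ a Brownian motion. Then $\tilde U(0)=U(0)$ and
\[
d\tilde U=-\tilde U\,d\theta+\sqrt2\,dW+\zeta\,d\theta,\qquad
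\zeta=\frac1\eps\Big(\log h'(\Psi)+\frac{h''(\Psi)}{h'(\Psi)}e^{\eps U}\Big).
\]
By~\eqref{eq:small}, $|\zeta|\le(1+e^{\eps U})\mathbf 1\{\Psi\le T\}$. A
Brownian motion with an adapted drift $a$ has relative entropy at most
$\frac12E\int a^2$ with respect to Wiener measure~\cite[Prop.~1]{leh}.
With the Cauchy--Schwarz inequality, this gives
\[
D(h\circ\Psi\,\|\,\Psi)\le\frac14E\int_0^\infty\zeta^2d\theta
\le C\int_0^\infty\Pr(\Psi(\theta)\le T)^{1/2}d\theta .
\]
For $\theta\ge eT$, Jensen's inequality shows that $\Psi(\theta)\le T$
forces $\theta^{-1}\int_0^\theta U\le-1$. This average is a centered
Gaussian variable with variance at most $2/\theta$, so the event has
probability at most $e^{-\theta/4}$. The last integral is therefore at
most $CT$, as required.

\subsubsection{Poisson releases}
Take reliable codes of $n$ molecules for the channel of
Theorem~\ref{thm:none}. By Markov's inequality and the law of large
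numbers, some realization of the release times ends by time
$(1+o(1))n/\rho$ and has vanishing average error probability. Fix that
realization and discard the worse half of the messages. The resulting
codes show that the capacity is at most $\cp(\rho,\infty)$, which was
bounded above.\hfill$\blacksquare$

\subsection{Upper Bound in Theorem \ref{thm:ceiling}}

Let $K=1$ and drop the index $k$. The label may now contain no term that
grows with $\rho$, so the warp must erase detail everywhere, including at
steep rises of the arrival rate. Fix $\delta$ and $R$, let $\eps$ be small
in terms of them, and put $u=\log(1/\eps)+\log\log(1/\eps)$.

\subsubsection{Pieces}
Each calm cell is a \emph{piece}. Bisect every other cell repeatedly,
and declare an interval with center $t_*$ and length $r$ a \emph{small
piece} as soon as
\begin{equation}\label{eq:stop}
r\le\frac{\lambda}{18u}\qquad\text{and}\qquad V(t_*+5r)-V(t_*-5r)\le1 .
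\end{equation}
The process stops because $V$ is continuous. We claim that the total
number $n$ of intervals, including cells and intermediate intervals,
satisfies
\begin{equation}\label{eq:nodes}
n\le CT(1+u/R).
\end{equation}
In each of the at most $CT/R$ cells that are not calm, $O(u)$ intervals
violate the first condition in~\eqref{eq:stop}. If an interval violates
the second, then $V'>1/(10r)$ somewhere in $[t_*-5r,t_*+5r]$. Since $e^V$
is convex,
\[
(1/V')'=1-e^V(e^V)''/((e^V)')^2\le1 .
\]
Hence $V'\ge1/(21r)$ on all of $[t_*+5r,t_*+6r]$. For a given $r$, these
shifted intervals have disjoint interiors. Summing over dyadic $r$, the
number of intervals that violate the second condition is at most
\[
\int_0^{T+6}\sum_{r:\ 1/r\le21V'(t)}\frac1r\,dt
\le42\int_0^{T+6}V'(t)\,dt\le CT,
\]
by~\eqref{eq:budget}. This proves~\eqref{eq:nodes}.

List the pieces in order as $[t_i,t_{i+1}]$, with $t_0=0$, lengths $r_i$
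and masses $M_i=F(t_{i+1})-F(t_i)$. On $[t_i-r_i,t_{i+1}+r_i]$ we have
\begin{equation}\label{eq:harnack}
\frac{M_i}{C'r_i}\le g\le\frac{C'M_i}{r_i},\qquad
|(\log g)'|\le\frac{C'}{r_i}.
\end{equation}
Indeed, $V$ increases by at most $R$ on $[t_i-r_i,t_{i+1}+2r_i]$, and
convexity gives $0\le V'(t)\le e^{V(t+r_i)-V(t)}/r_i$.

\subsubsection{The label}
First record the partition, in $Cn$ nats.

Next, for each piece, record a probability density $p_i$ on the piece
such that
\begin{equation}\label{eq:shape}
|M_ip_i/g-1|\le C'e^{-u}.
\end{equation}
For a calm cell, describe $\Phi$ to depth $u$ and normalize the
derivative of a representative of its class. This costs at most
$(1+C\delta)u^3/(3\pi\lambda)+C'$ nats. For a small piece, split the
molecules according to whether they were released by time $t_*-2r$.
By~\eqref{eq:young} and~\eqref{eq:stop}, the later ones contribute at most
$Ce^{-u}g(t_*)$ on the piece. By~\eqref{eq:old}, the rest of $g$ is
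holomorphic and bounded by $Cg(t_*)$ on the disc $|z-t_*|\le r$. On the
piece, $g/g(t_*)$ is therefore within $Ce^{-u}$ of a real polynomial in
$(t-t_*)/r$ of degree $\lceil2u\rceil$, with coefficients bounded by $C$.
Round the coefficients to multiples of $e^{-u}$ and normalize. This costs
$Cu^2$ nats.

Finally, record the cumulative masses. Put $n_0=0$. For $i\ge1$, let
$q_i$ be the largest integer power of two not exceeding
$e^{-u}\min\{M_{i-1},M_i\}$, with $M_i$ omitted at the last endpoint. Let
$n_i$ be $F(t_i)$ rounded to the nearest multiple of $q_i$. We encode
$\log_2q_1$ and the integers
\[
\log_2(q_{i+1}/q_i),\qquad n_i/q_i-\lfloor n_{i-1}/q_i\rfloor ,
\]
using $C\log(2+|z|)$ nats for an integer $z$. Since $g(0)=1$ and
$|n_i-n_{i-1}|\le3M_{i-1}$, the cost is at most
\[
C'+Cnu+C\sum_i|\log(M_i/M_{i-1})| .
\]
Write $M_i=r_ig(\xi_i)$, with $\xi_i$ in the $i$th piece. The sum of the
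terms $|\log(r_i/r_{i-1})|$ is at most $2n$, because a walk through the
leaves of the bisection trees crosses each edge at most twice. The total
variation of $\log g$ is at most $3\kappa T$, by~\eqref{eq:budget}. So
the masses cost at most $C'+Cnu$ nats. By~\eqref{eq:nodes}, the whole
label has length at most $bT$, where
\begin{equation}\label{eq:b2}
b=\frac{u^3}{3\pi\lambda}+C\Big(\delta+\frac1R\Big)u^3+Cu^2+C' .
\end{equation}

\subsubsection{The warp}
Let $\Gamma=(n_{i+1}-n_i)p_i$ on the $i$th piece, and let
$G(\theta)=\int_0^\theta\Gamma$. Then $G(t_i)=n_i$, and the label
determines $\Gamma$. By~\eqref{eq:shape} and the choice of $q_i$, on the
$i$th piece
\[
|\Gamma/g-1|\le C'e^{-u},\qquad |G-F|\le C'e^{-u}M_i .
\]
Set $\psi=F^{-1}\circ G$ on $[0,T]$, and continue it with slope one.
By~\eqref{eq:harnack},
\[
|\psi(\theta)-\theta|\le C'e^{-u}r_i,\qquad
|\log\psi'(\theta)|=\Big|\log\frac{\Gamma(\theta)}{g(\psi(\theta))}\Big|
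\le C'e^{-u}\le\eps .
\]
Thus $\psi$ is a warp and $\psi^{-1}$ is admissible. Moreover
$\tilde g=\Gamma$ exactly, so~\eqref{eq:close} holds.

By~\eqref{eq:fano}, $\cp(\rho,\eps)\le b+C$ for every $\rho$, with $b$
given by~\eqref{eq:b2}. This proves boundedness for small $\eps$, and
monotonicity extends it to all $\eps>0$. Letting $\eps\to0$, and then
$\delta\to0$ and $R\to\infty$, gives the upper bound
in~\eqref{eq:ceiling}.\hfill$\blacksquare$

\section{Receiver Design}\label{sec:rx}

We now attain the upper bounds. Each type is released in a nearly steady
stream that carries weak tones. The receiver uses its own clock to decode
type $K$, and then uses the arrivals of type $K$ as a clock for the other
types. Throughout, $\rho$ is large.

\subsection{Signal Set}

Let $\nu=\rho/K$ and $\tau=L^3$. Choose $\gamma\in[L^2,L^2+1]$ so that
$\nu\Delta$ is an integer, where $\Delta=\tau+5\gamma$. Divide time into
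frames of length $\Delta$, with local time $s\in[0,\Delta]$. Let $w$ be
the continuous function that is $0$ on $[0,2\gamma]$, $1$ on
$[3\gamma,4\gamma+\tau]$, $0$ at $\Delta$, and linear in between.

Put $\ell_k=L$ for $k<K$ and $\ell_K=\ell$. For $j\ge1$, define
\[
\omega_j=2\pi j/\tau,\qquad
d_{k,j}=L^5\exp\big(\sqrt{\lambda_k\omega_j}-\ell_k/2\big).
\]
Type $k$ uses the tones with $d_{k,j}\le L^{-8}$. A \emph{frame symbol} is
a choice of coefficients $a_{k,j}$ for these tones, whose real and
imaginary parts are multiples of $d_{k,j}$ in $[0,L^{-8}]$. In the frame
that starts at $t_0$, set
\[
X_k(t_0+s)=t_0+s+w(s)\sum_j2\re\big(a_{k,j}e^{i\omega_js}\big),
\]
and let $X_k(t)=0$ for $t<0$. There are $O(L^5)$ tones, each of frequency
$O(L^2)$, so $X_k'=1+O(1/L)$ for $t>0$. The $i$th molecule of type $k$ is
released when $\nu X_k(t)=i$. Each frame then contains exactly
$\rho\Delta$ releases.

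With $z_k=(\ell_k/2-13\log L)^+$, the logarithm of the number of frame
symbols is at least
\begin{equation}\label{eq:size}
\sum_k\sum_{j\ge1}2\big(z_k-\sqrt{\lambda_k\omega_j}\big)^+
\ge\sum_k\Big(\frac{\tau z_k^3}{3\pi\lambda_k}-2z_k\Big).
\end{equation}
Here we compared the sum with the integral
\begin{equation}\label{eq:int}
\int_0^\infty\big(z-\sqrt{\lambda\omega}\big)^+d\omega=\frac{z^3}{3\lambda}.
\end{equation}

\subsection{Fluctuations of the Arrival Counts}

Let $Z_k(t)$ count the arrivals of type $k$ up to time $t$, and let
$m_k=X_k*f_k$. Then $|E[Z_k(t)]-\nu m_k(t)|\le1$, and $1/2\le m_k'\le2$
for $\gamma/2\le t\le T$. The exponential tail of $f_k$ gives
\begin{align}
m_k(t_0+\gamma)&=t_0+\gamma-\mu+O(1/\rho),\label{eq:pre}\\
m_k(t_0+s)&=t_0+s-\mu
+\sum_j2\re\big(a_{k,j}\hat f_k(\omega_j)e^{i\omega_js}\big)+O(1/\rho)
\label{eq:data}
\end{align}
for $s$ in the data interval $\mathcal D=[4\gamma,4\gamma+\tau]$.

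Put $\eta=L^4\rho^{-1/2}$. Call a frame \emph{good} if the molecules
released in it all have travel times at most $\Delta$, and the arrival
count of each type among them stays within $\nu\eta/3$ of its mean at all
times. A frame fails to be good with probability at most $e^{-cL^2}$. For
the travel times this is a union bound. For the counts, apply Hoeffding's
inequality at the $O(\rho\Delta)$ times at which the mean is an integer,
and use monotonicity between these times.

Call a frame \emph{typical} if it and its predecessor (if any) are good,
and all molecules from earlier frames have arrived when it starts. The
expected number of those molecules still in transit is less than one. In
a typical frame, therefore,
\begin{equation}\label{eq:typ}
|Z_k(t)-\nu m_k(t)|\le\nu\eta\qquad\text{for all $k$ and all $t$ in the frame.}
\end{equation}
A frame that is not good, and whose longest travel time is $N_{\max}$,
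spoils at most $2+\lceil N_{\max}/\Delta\rceil$ frames. A good frame spoils
none. Given the codeword, these bounds are independent across frames and
have uniformly bounded variance for fixed $\rho$. By the Cauchy--Schwarz
inequality their means are at most $1/\rho$. Chebyshev's inequality shows
that, with probability tending to one as $T\to\infty$, uniformly over
codewords, at most a fraction $2/\rho$ of the frames are not typical.

\subsection{Decoding}

Consider a typical frame. Inequality~\eqref{eq:typ} and the bounds on
$m_K'$ let the receiver tell time by counting. If $t$ is in the frame, at
distance at least $\gamma$ from its ends, and $|y-m_K(t)|\le\eta$, then
the $\lceil\nu y\rceil$th arrival of type $K$ occurs at time $t+O(\eta)$.

\subsubsection{Type $K$}
Skip this step if type $K$ has no tones, as is the case without a clock.
Otherwise $\eps\le e^{-\ell/2}\le L^{-13}$. By~\eqref{eq:pre}, arrival
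number $\lceil\nu(t_0+\gamma-\mu)\rceil$ of type $K$ occurs at time
$t_0+\gamma+O(\eta)$. For each $s\in\mathcal D$, the receiver reads $Z_K$
when its clock has advanced by $s-\gamma$ from that arrival. If
$|\log\varphi'|\le\eps L$ during the frame, the true time of this reading
is $t_0+s+O(\eta+\eps L^4)$. The receiver thus knows $m_K(t_0+s)$ on
$\mathcal D$ to within $O(L^4e^{-\ell/2})$.

It subtracts $t_0+s-\mu$, takes Fourier coefficients over $\mathcal D$,
and divides by $\hat f_K(\omega_j)$. By~\eqref{eq:data} and
Property~\ref{p:spec}, the result is $a_{K,j}+O(d_{K,j}/L)$. Rounding
recovers $a_{K,j}$ exactly.

\subsubsection{The other types}
From~\eqref{eq:data}, the receiver now computes a number $y$ within
$O(1/\rho)$ of $m_K(t_0+s)$, for each $s\in\mathcal D$. It counts the
molecules of type $k$ that precede the $\lceil\nu y\rceil$th arrival of
type $K$. This uses only the order of arrivals, and gives $m_k(t_0+s)$ to
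within $O(\eta)$. The same Fourier calculation recovers every $a_{k,j}$.

\subsubsection{Outer code}
The condition $|\log\varphi'|\le\eps L$ always holds for the worst-case
clock. For the random clock, let $S_i=\sup_{[i,i+1]}|U|$, which has
Gaussian tails. The clock interval $[i,i+1]$ violates the condition in at
most $(2+e^{S_i})\mathbf 1\{S_i>L\}$ frames, and this quantity has mean at
most $e^{-cL^2}$. By the ergodic theorem,
$\Psi(\theta)/\theta\to E[e^{\eps U(0)}]\ge1$, and the fraction of frames
affected is eventually below $1/\rho$.

Use an outer code over the frame symbols with relative distance $10/\rho$.
It corrects all frame errors with probability tending to one. By the
Gilbert--Varshamov bound, it costs $O(L^6/\rho)$ nats per frame.
Dividing~\eqref{eq:size} by $\Delta$, we obtain the achievable rate
\[
\sum_{k=1}^K\frac{\ell_k^3}{24\pi\lambda_k}-O(L^2\log L)
\]
for all three receivers. This completes the proof of
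Theorem~\ref{thm:main}. Taking $K=1$ and $\rho=\eps^{-2}$ completes the
proof of Theorem~\ref{thm:ceiling}.\hfill$\blacksquare$

\subsection{Removing the Transmitter's Clock}

Suppose all types have the same density $f$. Define $X_k$ as above for
$k<K$, and put $X_K(t)=Kt-\sum_{k<K}X_k(t)$ for $t\ge0$. These functions
give a nominal release schedule, in which the $i$th molecule overall
leaves at time $i/\rho+O(1/\rho)$. The transmitter uses the sequence of
types of this schedule, while the actual release times
$\xi_1<\xi_2<\cdots$ are Poisson. Couple the nominal and actual systems by
using the same travel times.

For a given frame, let $\xi$ be the value of $\xi_i-i/\rho$ at its first
molecule. We impose two conditions:
\begin{itemize}
\item $|\xi_i-i/\rho-\xi|\le\eta$ for all molecules of this frame and its
two neighbors;
\item all molecules from before the preceding frame arrive before the
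first release of this frame.
\end{itemize}
The first fails with probability at most $e^{-cL^2}$, by Bernstein's
inequality and a union bound. The second fails with probability at most
$\sum_{n\ge\rho\Delta}CE[e^{-c\xi_n}]
=C\sum_{n\ge\rho\Delta}(1+c/\rho)^{-n}=o(1/\rho)$. Both conditions depend
only on the i.i.d.\ sequence of release gaps and travel times, and not on
the codeword. Extend that sequence to negative indices, which only
strengthens the conditions. The ergodic theorem then shows that they fail
in a limiting fraction of frames less than $1/\rho$.

Take a frame that meets both conditions and is typical in the nominal
system. For $t$ at distance at least $\gamma/2$ from its ends, the actual
count of type $k$ at time $t+\xi$ lies between the nominal counts at times
$t\pm2\eta$. It therefore equals $\nu(m_k(t)+O(\eta))$. Since the types
share one density, $\sum_km_k(t)=K(t-\mu)+O(1/\rho)$. The total number of
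arrivals can thus serve as the clock: among the first
$\lceil\rho(t-\mu)\rceil$ arrivals, $\nu(m_k(t)+O(\eta))$ have type $k$.
The Fourier calculation recovers $a_{k,j}$ for all $k<K$, and the same
outer code completes the proof of
Theorem~\ref{thm:none}.\hfill$\blacksquare$

\section{Discussion and Conclusions}\label{sec:disc}

Our results give the leading-order cost of imperfect timing at high
release rates. We close with their consequences and their limits.

\emph{Drift and Diffusion}: The coefficient of type $k$ is
$\sigma_k^2/(24\pi d^2)$. It is proportional to the diffusion constant and
does not involve the drift velocity. At high rates, faster diffusion
therefore helps, and a fast type is better spent on data than on timing.
Our error terms are not uniform in $v$, and we have not treated $v\le0$.

\emph{Moderate Release Rates}: The lower bound has a relative correction
of order $\log\log\rho/\log\rho$, and the upper bound has no explicit
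rate of convergence. The formulas should not be read as numerical
estimates for a given device. The model also keeps molecules independent
at all concentrations.

\emph{A Ceiling for Random Clocks}: Theorem~\ref{thm:ceiling} is proved
only for the worst-case clock, which can change its rate within a steep
front of arrivals. For one type and a random clock with fixed $\eps$, we
have shown that the capacity is $o(L^3)$. We do not know whether it is
bounded.

\emph{Errors at the Transmitter and in the Flow}: Poisson releases keep
time to a relative accuracy of about $\rho^{-1/2}$ over a unit interval,
which is why they cost nothing in Theorem~\ref{thm:none}. A transmitter
clock with a fixed rate error is a different problem, because it distorts
the signal before diffusion smooths it. That problem, and the capacity
with an unknown time-varying flow, are left open.

In summary, one type of molecule and a clock with worst-case error $\eps$
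can make use of about $\eps^{-2}$ molecules per unit time, and further
molecules add nothing to leading order. With two or more types the
capacity grows without bound even if the receiver has no clock, and the
price of the missing clock is the contribution of the slowest type.

\appendices

\section{Properties of the IG Distribution}\label{app:ig}

Put $a=\lambda/\mu$ and $b_0=\lambda/(2\mu^2)$. Then $f(t)$ is a constant
multiple of $t^{-3/2}e^{-\lambda/(2t)-b_0t}$, and its extension by zero is
smooth on $\mathbb R$.

\emph{Property~\ref{p:spec}}: The Laplace transform of the IG
law~\cite{cf} gives $\hat f(\omega)=\exp(a-\sqrt{a^2+2i\lambda\omega})$.
From $\re\sqrt z=\sqrt{(|z|+\re z)/2}$ we get
\[
\sqrt{\lambda|\omega|}\le\re\sqrt{a^2+2i\lambda\omega}
\le a+\sqrt{\lambda|\omega|}.
\]
The tail bound is immediate. The hazard rate is continuous on
$[0,\infty)$ and tends to $b_0$, by l'H\^opital's rule.

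\emph{Property~\ref{p:conv}}: Let $h(t)=\kappa t+\log f(t)$ and
$z=\lambda/t$. Then
\[
\lambda h'\ge z^2/2-3z/2+11\ge z^2/4+8,\qquad \lambda^2h''\ge-z^3 .
\]
Hence $h'>0$ and $\lambda^2((h')^2+h'')\ge z^4/16+4z^2-z^3\ge0$.

\emph{Property~\ref{p:cx}}: If $\re z\ge1/2$, then $|z|\ge\re z$ and
$|e^{-\lambda/(2z)}|\le1\le e^{\lambda}e^{-\lambda/(2\re z)}$, which gives
the first claim. For~\eqref{eq:old}, inversion maps the disc
$|z-s|\le r$ onto the disc with diameter $[1/(s+r),1/(s-r)]$. Thus
$\re(1/z)\ge1/(s+r)$. Also $|z|\ge(s+r)/3$ and $\re z\ge s+r-2$.
For~\eqref{eq:young}, we may assume $0<s+\zeta<5r/2$, so that
$9r/2<s+5r<7r$. Then
\[
f(s+\zeta)\le Ce^{-5\lambda/(12(s+\zeta))}\le Ce^{-\lambda/(6r)},\qquad
f(s+5r)\ge ce^{-\lambda/(9r)} .
\]

\section{Regular Functions}\label{app:reg}

In this appendix, implied constants may depend on the fixed parameters of
the lemma being proved.

\subsection{Proof of Lemma \ref{lem:fourier}}

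Let $G_y$ be the inverse Fourier transform of $\hat G$ restricted to
$|\omega|\le\lambda'/y^2$. It is entire. In this frequency range
$y|\omega|\le\sqrt{\lambda'|\omega|}$. So for $|\im z|<y$, the function
$G_y$ and its first two derivatives are bounded by
\[
\beta\int(1+\omega^2)e^{-(\sqrt\lambda-\sqrt{\lambda'})\sqrt{|\omega|}}d\omega<\infty .
\]
Outside the range, $e^{-\sqrt{\lambda'|\omega|}}\le e^{-\lambda'/y}$. On
the real line, $|G-G_y|$ and $|G'-G_y'|$ are therefore at most
$e^{-\lambda'/y}$ times the same quantity.\hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lem:cover}}

Take a cutoff $\chi$ that equals one on $I$ and is supported in an
interval of length $P\le|I|+\delta/2$ inside $(-1/(2A),1+1/(2A))$. For
large $|\omega|$, put $y=\sqrt{\lambda/|\omega|}$ and
$n=\lfloor y|\omega|\rfloor=\lfloor\lambda/y\rfloor$. Cauchy's estimates
give $|G_y^{(i)}|\le A\,i!\,y^{-i}$ on the support of $\chi$. By the
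Leibniz rule and~\eqref{eq:cut},
\[
|(\chi G_y)^{(n)}|\le A\beta\,n!\,y^{-n}\sum_{i=0}^n(\beta y\sqrt n)^i
\le2A\beta\,n!\,y^{-n},
\]
because $y\sqrt n\le\sqrt{\lambda y}$ is small. Integrating by parts $n$
times bounds the Fourier transform of $\chi G_y$ at $\omega$ by
$O(n!/n^n)=O(\sqrt n\,e^{-n})$. Replacing $G_y$ by $G$ adds
$O(e^{-\lambda/y})$. Hence, for all $\omega$,
\begin{equation}\label{eq:decay}
|\widehat{\chi G}(\omega)|\le C'(1+|\omega|)e^{-\sqrt{\lambda|\omega|}} .
\end{equation}
With $I=[0,1]$, this gives the $C^3$ bound.

Expand $\chi G$ in a Fourier series of period $P$, and let $u$ be large.
By~\eqref{eq:decay}, the frequencies with
$\sqrt{\lambda|\omega|}>u+20\log u$ contribute $o(e^{-u})$ in $C^2$. There
remain $O(u^2)$ frequencies, each of size $O(u^2)$. Round the real and
imaginary parts of their coefficients to multiples of $u^{-7}e^{-u}$, and
group the functions whose rounded coefficients agree. Each class has
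diameter $o(e^{-u})$ in $C^2(I)$. Since $G$ is real, only nonnegative
frequencies need to be counted. By~\eqref{eq:decay} and~\eqref{eq:int},
the logarithm of the number of classes is at most
\[
\sum_{j\ge1}2\Big(u-\sqrt{2\pi\lambda j/P}\Big)^++O(u^2\log u)
\le\frac{Pu^3}{3\pi\lambda}+O(u^2\log u).
\]
This proves the lemma for large $u$. For smaller $u$, use one fixed finer
partition and increase $C'$.\hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lem:comp}}

Let $q=\lambda/\lambda'>1$. The functions $F'$ and $G'$ are
$A$-Lipschitz, being limits of $F_y'$ and $G_y'$. We can therefore choose
$\eta_0$ and $\delta_0<1/(2A)$, depending only on $A$ and $q$, so that on
$J=[-\delta_0,1+\delta_0]$ the function $\psi=F^{-1}\circ G$ is defined,
takes values in $[-1/(2A),1+1/(2A)]$, and satisfies
$0<\psi'\le q^{1/3}$.

Let $y$ be small and put $Y=qy$. On the convex set $\mathcal R(A,Y)$ we
have $\re F_Y'\ge1/(2A)$. Hence
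\begin{equation}\label{eq:inj}
|F_Y(w)-F_Y(w')|\ge|w-w'|/(2A),\qquad w,w'\in\mathcal R(A,Y).
\end{equation}
Let $z=t+is$, with $t\in J$ and $|s|<y$. The disc
$|w-\psi(t)|\le q^{2/3}y$ lies in $\mathcal R(A,Y)$. On it, Taylor's
theorem gives
\[
F_Y(w)-G_Y(z)=F'(\psi(t))\big[w-\psi(t)-is\psi'(t)\big]+O(y^2).
\]
The bracket vanishes at one point inside the disc and has modulus at
least $(q^{2/3}-q^{1/3})y$ on its boundary. By Rouch\'e's theorem,
$F_Y(w)=G_Y(z)$ has a solution in the disc. In view of~\eqref{eq:inj},
$\psi_y=F_Y^{-1}\circ G_Y$ is well defined and holomorphic for these $z$,
with values in $\mathcal R(A,Y)$. Its first two derivatives are bounded,
since $|F_Y'|\ge1/(2A)$.

For real $t\in J$,
\[
|F_Y(\psi_y(t))-F_Y(\psi(t))|=|G_Y(t)-F_Y(\psi(t))|
\le2Ae^{-\lambda/Y}=2Ae^{-\lambda'/y}.
\]
By~\eqref{eq:inj}, $|\psi_y-\psi|=O(e^{-\lambda'/y})$ on $J$. The
identities $\psi_y'=G_Y'/F_Y'(\psi_y)$ and $\psi'=G'/F'(\psi)$ give the
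same bound for $|\psi_y'-\psi'|$. By the chain rule, $h_Y\circ\psi_y$ and
its first two derivatives are bounded, and $h_Y\circ\psi_y$ approximates
$h\circ\psi$ to within $O(e^{-\lambda'/y})$ in $C^1(J)$. This is the
required regularity for a large enough $A'$.\hfill$\blacksquare$

\end{document}
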